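# Counting Linear Extensions without Sorting: A Simple Insertion Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Talvitie, Kangas, Niinimäki, and Koivisto (2018) showed that the number of linear extensions of an $n$-element partial order can be $(\epsilon,\delta)$-approximated in $O(\epsilon^{-2}n^5\log^2 n\log\delta^{-1})$ expected time. Their scheme simulates Quicksort, decides the comparisons by Monte Carlo, and decomposes the poset recursively. We give a simpler proof that needs none of these steps. We add the elements in a fixed order and, for each element, average the number of places where it can be inserted into a random linear extension of the earlier ones. A short induction shows that this number has relative variance at most one. The proof is elementary and self-contained, including the sampler. For $\epsilon\le 1$ and $\delta\le 1/2$, in the usual unit-cost model, it gives the slightly better bound $O(\epsilon^{-2}n^5\log n\log\delta^{-1})$.

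## 1 Introduction

A *poset* specifies, for some pairs of its elements, which of the two must come first. Its *linear extensions* are the orderings of all the elements that obey these constraints. Their number is needed, for example, in sorting (Peczarski 2004) and in learning Bayesian networks (Niinimäki, Parviainen, and Koivisto 2016).

Exact counting is #P-complete (Brightwell and Winkler 1991), but randomized approximation takes polynomial time (Dyer, Frieze, and Kannan 1991). The combinatorial schemes pair a Markov chain sampler (Karzanov and Khachiyan 1991; Bubley and Dyer 1999; Huber 2006) with a reduction from counting to sampling. By refining the sorting-based reduction of Brightwell and Winkler, Talvitie et al. (2018, Proposition 1) obtained the expected running time $O(\epsilon^{-2}n^5\log^2 n\log\delta^{-1})$. Recently, Wang (2026) lowered the exponent of $n$ to four with a faster sampler, whose analysis rests on optimal transport in the order polytope.

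In this work we prove the bound of Talvitie et al. with the sampler they use and a simpler reduction. The reduction is a double loop that multiplies $n-1$ sample averages. It never adds an ordering constraint, and the posets it samples from are fixed in advance. For $\epsilon\le1$ and $\delta\le1/2$ it uses $O(\epsilon^{-2}n^2\log\delta^{-1})$ samples, and so it also saves a factor of $\log n$ in the running time. The inequalities behind it are known (Fishburn 1984; Chan and Pak 2024), and we prove the cases we need from a single recurrence. Our contribution is their use in a counting scheme, which to our knowledge is new.

Section 2 introduces the notation and the recurrence. Section 3 reviews the earlier reductions and, for completeness, proves the guarantee of Huber's sampler. Section 4 contains the new proof. It uses nothing from Section 3 except the statement of Proposition 1, which Talvitie et al. also take as given.

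## 2 Preliminaries

Let $P=(A,\prec)$ be a poset with $n\ge2$ elements. If $a\prec b$, we call $a$ a *predecessor* of $b$. We write linear extensions as words, in which each element comes after all its predecessors. For $B\subseteq A$, let $\mathcal L(B)$ be the set of linear extensions of the order induced on $B$, and let $\ell(B)=|\mathcal L(B)|$. Thus $\ell(\emptyset)=1$, and our target is $\ell(P):=\ell(A)$.

A *downset* is a subset of $A$ that contains all predecessors of its elements. We write $\max D$ for the set of maximal elements of $D$, and abbreviate $D\cup\{x\}$ and $D\setminus\{x\}$ to $D+x$ and $D-x$. After a topological sort, we may assume that $A=\{1,\dots,n\}$ and that $a\prec b$ implies $a<b$. Then each $D_k=\{1,\dots,k\}$ is a downset.

An *$(\epsilon,\delta)$-approximation* of $\ell(P)$ is a random number $\bar\ell$ with
$$\Pr\big((1+\epsilon)^{-1}<\bar\ell/\ell(P)<1+\epsilon\big)\ge1-\delta .$$
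As usual in such bounds, we take $0<\epsilon\le1$ and $0<\delta\le1/2$; larger values are replaced by these limits. Arithmetic operations, tests of $a\prec b$, and draws of a uniform index cost one unit each. Tabulating $\prec$ from an acyclic graph takes $O(n^3)$ time, which our bounds absorb.

### Insertion Rules

Let $D$ be a nonempty downset. Its linear extensions are the words $\tau v$ with $v\in\max D$ and $\tau\in\mathcal L(D-v)$. Hence a uniform linear extension ends in $v\in \max D$ with probability
$$p_D(v)=\ell(D-v)/\ell(D),$$
and given this event, $\tau$ is uniform in $\mathcal L(D-v)$.

Now let $D$ be any downset, $x\notin D$, and $\sigma\in\mathcal L(D)$. Define $g_x(\sigma)$ as the number of places where $x$ can be inserted into $\sigma$ after all its predecessors. If some predecessor of $x$ is missing from $D$, put $g_x(\sigma)=0$. Let $r_x(D)$ be the average of $g_x$ over $\mathcal L(D)$. We need three simple rules.

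First, suppose that $D$ contains all predecessors of $x$. Then each linear extension of $D+x$ arises from exactly one insertion, so
$$r_x(D)=\ell(D+x)/\ell(D). \tag{1}$$

Second, applying (1) to $D-v$ and $v$ gives
$$p_D(v)=1/r_v(D-v)\qquad\text{for } v\in\max D. \tag{2}$$

Third, suppose again that $D$ contains all predecessors of $x$. An insertion into $\tau v$ is either at the end or before $v$, so $g_x(\tau v)=1+g_x(\tau)$. This holds also when $v\prec x$, as then $g_x(\tau)=0$. Averaging gives
$$r_x(D)=1+\sum_{v\in\max D}p_D(v)\,r_x(D-v). \tag{3}$$

## 3 Markov Chain Monte Carlo

### Earlier Product Estimators

Following Jerrum, Valiant, and Vazirani (1986), one writes $1/\ell(P)$ as a product of probabilities and estimates each of them by a relative frequency.

The most direct choice is the probability that $k$ comes last in a linear extension of $D_k$, for $k=2,\dots,n$ (see Huber 2017, Section 4.1). This is too slow. On an antichain the probability is $1/k$, so with $s$ samples per factor the product has relative variance at least $n(n-1)/(2s)$. The sample count of order $n^2$ quoted by Huber is thus needed for each factor, which makes order $n^3$ in total.

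Brightwell and Winkler (1991) avoid small probabilities by simulating a sorting algorithm. Each comparison is decided by a preliminary Monte Carlo experiment, and the winning constraint is added to the poset. This gives $O(n\log n)$ adaptively chosen factors, all bounded below by a constant unless an experiment fails (see also Talvitie, Niinimäki, and Koivisto 2017). Talvitie et al. (2018) take the algorithm to be Quicksort with median pivots and split the poset at each pivot. The cost of sampling then falls geometrically with the depth of the recursion.

We will return to the direct sequence $D_1,\dots,D_n$ and change only the quantity that is averaged.

### Sampling Linear Extensions

The sampler below is due to Huber (2006); see also Banks et al. (2017). It combines a bounding chain with coupling from the past (Propp and Wilson 1996).

For a word $z$ of length $n$, an index $i<n$, and a bit $c$, the move $S_{i,c}$ exchanges $z_i$ and $z_{i+1}$ if $c=1$ and $z_i\not\prec z_{i+1}$. Otherwise it does nothing. Each move is an involution of $\mathcal L(A)$.

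**The Bounding Chain.** A *template* is a word $y$ of length $n$ made of a linear extension of some $D_j$ interspersed with $n-j$ blanks. Blanks are incomparable with everything. A word $\sigma\in\mathcal L(A)$ *fits* $y$ if each element of $D_j$ occurs in $\sigma$ no later than in $y$. Every $\sigma$ fits the initial template, which consists of $n-1$ blanks followed by the element $1$. A template without blanks is fitted only by itself, since the positions in both words have the same sum.

One *step* draws a uniform pair $(i,c)\in\{1,\dots,n-1\}\times\{0,1\}$ and does the following.

1. Put $c'=1-c$ if $\sigma_i=y_{i+1}$, and $c'=c$ otherwise.
2. Apply $S_{i,c'}$ to $\sigma$ and $S_{i,c}$ to $y$.
3. If $y$ now ends in a blank, replace that blank by $j+1$.

The word $y$ remains a template, and its evolution does not depend on $\sigma$. Given the current $\sigma$ and $y$, the pair $(i,c')$ is uniform. It is therefore independent of $\sigma$, and a uniformly distributed $\sigma$ remains uniform.

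A step also preserves fitting. Item 3 is harmless, as it uses the last position. Item 2 can cause a violation only by leaving some element $a$ at position $i+1$ in $\sigma$ and at position $i$ in $y$. There are three possibilities for the situation before the step.

- *$a=\sigma_i=y_{i+1}$.* Both words must swap, which is impossible because $c'\ne c$.
- *$a=\sigma_i=y_i$.* Only $\sigma$ swaps, so $c=c'=1$ and $a\prec b:=y_{i+1}$. In $\sigma$, the element $b$ comes after $a$ and no later than position $i+1$. Hence $\sigma_{i+1}=b$, and $\sigma$ cannot swap.
- *$a=\sigma_{i+1}=y_{i+1}$.* Only $y$ swaps, so $c=c'=1$ and $b:=\sigma_i\prec a$. Then $b$ occurs in $y$, before $a$ and no earlier than position $i$. Hence $y_i=b$, and $y$ cannot swap.

**Removing the Blanks.** Follow one blank through the exchanges. It moves right with probability $q=1/(2n-2)$, moves left with the same probability unless it is at position $1$, and disappears at position $n$. The expected time $t_m$ to get from position $m$ to $m+1$ satisfies $t_1=1/q$ and $t_m=t_{m-1}+1/q$. From any position, the expected remaining lifetime is therefore at most $\sum_{m<n}m/q<n^3$.

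By Markov's inequality, a blank survives any further $2n^3$ steps with probability at most $1/2$. Call a sequence of $T=2n^3\lceil\log_2 2n\rceil$ steps, started from the initial template, a *block*. By the union bound, a block removes all blanks with probability at least $1/2$.

**Coupling from the Past.** The random pairs of a block define a random map $F\colon\mathcal L(A)\to\mathcal L(A)$, which takes an independent uniform input to a uniform output. If the block removes all blanks, then $F$ is constant and its value is the final template.

Generate independent blocks $F_1,F_2,\dots$ until some block $F_N$ removes all blanks, and let $y$ be its final template. Output $F_1\circ\dots\circ F_{N-1}(y)$, computed by replaying the stored pairs.

To see that the output is uniform, let $\sigma$ be uniform and independent of all blocks. For every $m$, the word $F_1\circ\dots\circ F_m(\sigma)$ is uniform. It equals the output whenever $N\le m$, which has probability at least $1-2^{-m}$. Letting $m\to\infty$ proves the claim. Finally, $\mathrm E\,N\le2$, each block is run at most twice, and a step takes constant time.

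**Proposition 1** (Huber 2006). *An exactly uniform linear extension of a poset with at most $n$ elements can be drawn in $O(n^3\log n)$ expected time.*

## 4 Insertion Monte Carlo

By rule (1),
$$\ell(P)=\prod_{k=2}^n r_k(D_{k-1}), \tag{4}$$
and the $k$th factor is the mean of $g_k$ over $\mathcal L(D_{k-1})$. We estimate these means directly, in the spirit of Widom's (1963) particle insertion method. The antichain, which defeats the relative frequencies, now gives no variance at all, since $g_k$ is always $k$. We show that the variance is small for every poset.

### The Variance of One Factor

**Monotonicity.** We first prove that for every downset $D$, every $x\notin D$, and every $u\in\max D$,
$$r_x(D-u)\le r_x(D). \tag{5}$$
We use induction on $|D|$, for all $x$ and $u$ at once. Write $r=r_x$ and $\rho=r(D-u)$. We may assume that $D-u$ contains all predecessors of $x$, since otherwise $\rho=0$. Then rule (3) applies to both $D$ and $D-u$. If $D=\{u\}$, then $\rho=1\le r(D)$, so suppose that $|D|\ge 2$.

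Let $M=(\max D)-u$ and $M'=\max(D-u)$, and note that $M\subseteq M'$. For $v\in M$, apply the induction hypothesis to $D-v$, once with $x$ and once with $v$ as the inserted element. By rule (2), this gives
$$r(D-u-v)\le r(D-v)\qquad\text{and}\qquad p_D(v)\le p_{D-u}(v).$$
Applied to $D-u$, the hypothesis also gives $r(D-u-v)-\rho\le0$ for all $v\in M'$. Therefore
$$
\begin{aligned}
r(D)-\rho&=1+\sum_{v\in M}p_D(v)\,\big(r(D-v)-\rho\big)\\
&\ge1+\sum_{v\in M}p_D(v)\,\big(r(D-u-v)-\rho\big)\\
&\ge1+\sum_{v\in M'}p_{D-u}(v)\,\big(r(D-u-v)-\rho\big)=0 .
\end{aligned}
$$
The first equality is rule (3) for $D$, in which the term $v=u$ vanishes. The second inequality puts more weight on nonpositive terms. The last equality is rule (3) for $D-u$. This proves (5).

**The Second Moment.** Suppose that $D$ contains all predecessors of $x$. Let $\sigma$ be uniform in $\mathcal L(D)$, and write $g=g_x(\sigma)$ and $r=r_x(D)=\mathrm E\,g$.

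For $0\le j\le|D|$, we have $g>j$ exactly when none of the last $j$ elements of $\sigma$ is a predecessor of $x$. Condition on any such suffix. The remaining word $\tau$ is then uniform in $\mathcal L(D')$, where $D'$ is obtained from $D$ by deleting a maximal element $j$ times. Since $g-j=g_x(\tau)$, the conditional mean of $g-j$ is $r_x(D')$, which is at most $r$ by (5). Hence
$$\mathrm E\max\{g-j,0\}\le r\Pr(g>j).$$
Summing over $j$, and using $g\le|D|+1$, gives $\mathrm E\,[g(g+1)/2]\le r^2$. In particular, we have the following.

**Proposition 2.** *Let $D$ be a downset that contains all predecessors of an element $x\notin D$. If $\sigma$ is uniform in $\mathcal L(D)$, then $\mathrm E\,[g_x(\sigma)^2]\le2\,r_x(D)^2$.*

Both inequalities have been proved before. Inequality (5) is a weak special case of Fishburn's (1984) inequality, originally derived from the four functions theorem. A proof of this case by induction appears in the preprint *A gap above one third in the balance constants of finite posets* (2026, Lemma 1.1), which also counts insertion places. The second-moment bound is a case of a theorem of Chan and Pak (2024, Theorem 1.8), proved there with the combinatorial atlas. Our passage from (5) to the second moment is the standard argument for lifetimes that are "new better than used in expectation" (Barlow and Proschan 1975).

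### The Estimator

Put $s=\lceil32n/\epsilon^2\rceil$. One run of the scheme is as follows.

1. For $k=2,\dots,n$, draw $s$ independent uniform samples from $\mathcal L(D_{k-1})$, and let $\bar g_k$ be the average of $g_k$ over them.
2. Return $Z=\bar g_2\,\bar g_3\cdots\bar g_n$.

The factors are independent, so $\mathrm E\,Z=\ell(P)$ by (4). Proposition 2 gives $\mathrm E\,[\bar g_k^2]\le(1+1/s)(\mathrm E\,\bar g_k)^2$, and hence
$$\frac{\operatorname{Var}Z}{\ell(P)^2}\le\Big(1+\frac1s\Big)^n-1\le e^{\epsilon^2/32}-1\le\frac{\epsilon^2}{16}.$$
By Chebyshev's inequality, $|Z/\ell(P)-1|<\epsilon/2$ with probability at least $3/4$. In that case $Z$ has the required accuracy, because $1-\epsilon/2\ge(1+\epsilon)^{-1}$.

Output the median of $t$ independent runs, where $t$ is the least odd integer with $t\ge8\ln\delta^{-1}$. The median fails only if at least half of the runs fail. By Hoeffding's inequality, this has probability at most $e^{-t/8}\le\delta$.

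The scheme draws fewer than $nst=O(\epsilon^{-2}n^2\log\delta^{-1})$ samples. Each costs $O(n^3\log n)$ expected time by Proposition 1, and evaluating $g_k$ on it takes one scan. We have proved the bound of Talvitie et al., with a factor of $\log n$ to spare.

**Proposition 3.** *For every poset $P$ on $n\ge2$ elements, every $0<\epsilon\le1$, and every $0<\delta\le1/2$, the insertion scheme computes an $(\epsilon,\delta)$-approximation of $\ell(P)$ in $O(\epsilon^{-2}n^5\log n\log\delta^{-1})$ expected time.*

### Using a Faster Sampler

The reduction also accepts approximate samples. Wang (2026, Corollary 1.3) shows that, given one linear extension and constant-time order queries, a sample within total variation distance $\eta$ of uniform can be drawn in $O(n^2\log(n/\eta))$ time.

Use this sampler with $\eta=1/(12ns)$. A run draws fewer than $ns$ samples, so its failure probability rises to at most $1/4+1/12=1/3$. By Hoeffding's inequality, the median of at least $18\ln\delta^{-1}$ runs then suffices. The resulting bound improves Wang's counting bound (2026, Corollary B.1) by a factor of $\log^2n$. Unlike Proposition 3, it depends on a theorem that we have not reproved.

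**Proposition 4.** *With Wang's sampler, and for the same range of parameters, the insertion scheme computes an $(\epsilon,\delta)$-approximation of $\ell(P)$ in $O(\epsilon^{-2}n^4\log(n/\epsilon)\log\delta^{-1})$ time.*

## 5 Conclusions

We have given a short proof of the worst-case bound of Talvitie et al. (2018). Their Monte Carlo comparisons, median pivots, and recursive decomposition serve to keep the estimated probabilities large and the samples cheap. Averaging the number of insertion places makes all three unnecessary, and its analysis needs only one induction on the recurrence (3).

Our results are worst-case bounds, and we have not evaluated the scheme empirically. Since it treats the sampler as a black box, it could be combined with the samplers that are fastest in practice. It would be interesting to see how it then compares with the exponential-time scheme of Talvitie et al.
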